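# A Pólya Theorem for Büchi Control of Linear Gaussian Systems with Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a discrete-time linear system with finitely many inputs and nondegenerate Gaussian noise can be controlled to visit a bounded set of positive volume infinitely often. The state space is not truncated. The system matrix must have spectral radius at most one, and some mixture of inputs must admit an equilibrium. Under these conditions we introduce two rank invariants $\delta\le\delta_0$ in $\mathbb N\cup\{\infty\}$. The first counts the marginal modes that no input affects, and the second counts those that no reversible input affects.

The optimal probability is one, and is attained by a stationary policy, if $\delta=0$, if $\delta=1$ and $\delta_0<\infty$, or if $\delta=2$ and $\delta_0\le3$. It is zero if $\delta\ge3$, or if $\delta=2$ and $\delta_0\ge4$. Only the case $(\delta,\delta_0)=(1,\infty)$ is left open. This gives complete criteria, checkable in polynomial time for rational data, for all stabilizable systems, all symmetric input sets, and all systems whose marginal eigenvalues are semisimple.

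In particular, a three-dimensional Gaussian random walk becomes recurrent when given one thruster that pushes in a single direction. A four-dimensional walk with two such thrusters, in independent directions, stays transient.

## 1 Introduction

A controller that runs forever is often required to keep bringing its plant back to a given region. This is the Büchi specification, the simplest property that no finite horizon can witness. For a finite Markov decision process, the transition graph alone determines whether it can be enforced with probability one.

Majumdar, Mallik and Soudjani [12] studied this question for continuous state spaces and finite input sets. They bound the almost sure winning region from both sides by a finite abstraction, which uses only the support of the noise. The method was later extended to parity conditions [11]. It first truncates the state space to a bounded working region. Nondegenerate Gaussian noise leaves every such region almost surely, so the truncated winning region is always empty. Supports cannot help either, since they are all equal to $\mathbb R^d$. The method therefore does not say which linear Gaussian systems can satisfy a Büchi specification. We address this question directly.

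Our first result concerns input sets in which the drift caused by each input can be undone by the others, such as symmetric sets. We obtain a necessary and sufficient condition for arbitrary system matrices, including those with Jordan blocks on the unit circle.

Our second and main result concerns irreversible inputs, such as a heater or a one-way thruster. For stabilizable systems, irreversibility costs nothing: the controller waits for the noise to move the state to the side from which it can push. With two uncontrolled marginal modes, a new threshold appears. One irreversible direction can be afforded, but two cannot. The proof shows that the iterated logarithm of the distance to the target behaves like a random walk with drift $\frac12-p$. Here $p$ is the probability that the accumulated noise lies in the cone from which the controller can push. One irreversible direction gives $p=\frac12$, so that case is exactly critical.

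One family of systems is not decided by our results. It is identified in Theorem 1 and discussed in Section 8.

Recurrence without control goes back to Pólya [14] and to Chung and Fuchs [3]. Kordabad et al. [7, 8] study almost sure reachability and its certificates for uncontrolled systems, including linear ones. Zabczyk [20] treats linear diffusions with unconstrained inputs. For noise-free systems, bounded inputs are treated in [19] and one-sided inputs in [2].

The closest stochastic result with bounded inputs is that of Ramponi et al. [15]. They obtain mean-square boundedness under more general noise, but assume stabilizability, semisimple marginal eigenvalues, and inputs ranging over a ball. In the controlled random walks of [5, 13], the controller chooses among centered step distributions instead of adding a drift. To our knowledge, neither the classification below nor its threshold has appeared before.

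## 2 Linear Controlled Markov Processes

### 2.1 Preliminaries

The letters $C$ and $c$ denote positive constants that depend only on the system and the target, and may change from line to line. We write $\rho(A)$ for the spectral radius. Besides textbook probability, we use three published results.

* **Tucker's theorem [18].** For finitely many real vectors $a_u$, there are weights $\mu_u\ge0$ with $\sum\mu_ua_u=0$ and a linear functional $\varphi$ with $\varphi a_u\ge0$, such that $\mu_u+\varphi a_u>0$ for all $u$.
* **The Shapley–Folkman lemma [17].** Every point of $\operatorname{conv}S_1+\dots+\operatorname{conv}S_n\subseteq\mathbb R^d$ is a sum of points $s_i\in\operatorname{conv}S_i$, with $s_i\in S_i$ for all but at most $d$ indices.
* **Frid's theorem [4]** (a special case; see also [16]). Consider a Borel controlled Markov process with finitely many inputs, a Borel target, and a probability measure on the states. Some Borel stationary policy reaches the target with at least half the optimal probability from almost every state.

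### 2.2 The model and its policies

We consider
$$x_{t+1}=Ax_t+u_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in U. \tag{1}$$
The set $U\subset\mathbb R^d$ is finite and nonempty; an input matrix, if present, is absorbed into it. The $w_t$ are independent centered Gaussian vectors with a common positive definite covariance $\Sigma$.

A *policy* chooses $u_t$ measurably, and possibly at random, from the history up to $x_t$. It is *stationary* if $u_t$ is a fixed Borel function of $x_t$.

## 3 Problem Definition

**Liveness specification.** Fix a bounded Borel set $B$ of positive Lebesgue measure. A path satisfies $\square\lozenge B$ if it visits $B$ infinitely often. We call the system *winning* if one stationary policy satisfies $\square\lozenge B$ with probability one from every initial state. We call it *losing* if $\square\lozenge B$ has probability zero under every policy and from every initial state.

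**Problem 1.** Determine from $A$ and $U$ whether (1) is winning or losing.

Either answer gives the optimal satisfaction probability and the maximal winning region, which are the two objects sought in [12].

**Definition 1.** An *equilibrium input* is a point of $\operatorname{conv}U\cap\operatorname{range}(I-A)$. An input is *reversible* if it has positive weight in some convex combination of inputs that is an equilibrium input. The set of reversible inputs is $U_0$.

**Definition 2.** A *mode* is a nonzero complex row vector $\zeta$ with $\zeta A=\lambda\zeta$ and $|\lambda|=1$. It is *integrated* if $\zeta=\chi(A-\lambda I)$ for some row vector $\chi$. It is *free for* a nonempty set $S\subseteq U$ if it is constant on $S$. Let $q(S)$ be the dimension of the span of the modes that are free for $S$. The *defect* $\delta(S)$ is $\infty$ if one of these modes is integrated, and $q(S)$ otherwise.

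**Theorem 1.** *If $\rho(A)>1$, or if there is no equilibrium input, then system (1) is losing. Otherwise let $\delta=\delta(U)$ and $\delta_0=\delta(U_0)$, so that $\delta\le\delta_0$.*

1. *If $\delta=0$, the system is winning.*
2. *If $\delta=1$ and $\delta_0<\infty$, it is winning.*
3. *If $\delta=2$, it is winning when $\delta_0\le3$ and losing when $4\le\delta_0\le\infty$.*
4. *If $3\le\delta\le\infty$, it is losing.*

The theorem makes no claim when $\delta=1$ and $\delta_0=\infty$. This case cannot occur in the following classes.

**Corollary 2.** *In each class below, system (1) is winning under the stated condition and losing otherwise.*

1. *Stabilizable systems, meaning that no left eigenvector with $|\lambda|\ge1$ is constant on $U$. The condition is that $\rho(A)\le1$ and an equilibrium input exists.*
2. *Systems with $U_0=U$, for example with $U=-U$. The condition is that $\rho(A)\le1$ and $\delta\le2$.*
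3. *Systems whose eigenvalues of modulus one are semisimple. The condition is that $\rho(A)\le1$, an equilibrium input exists, and either $\delta\le1$, or $\delta=2$ and $\delta_0\le3$.*

*For rational $A$ and $U$, these conditions can be checked in polynomial time.*

*Proof.* In the three classes we have, respectively, $\delta=0$, $\delta=\delta_0$, and no integrated mode. The set $U_0$ is found by linear programming. The other tests compare the moduli of the eigenvalues with one and compute ranks over the fields $\mathbb Q(\lambda)$. ∎

**Normalization.** Apply Tucker's theorem to the images of the inputs in $\mathbb R^d/\operatorname{range}(I-A)$. The weights vanish outside $U_0$. The functional is nonnegative on $U$ and zero at every equilibrium input, so it vanishes on $U_0$. We obtain a real row vector $\varphi$ with
$$\varphi A=\varphi,\qquad \varphi u=0\ \ (u\in U_0),\qquad \varphi u>0\ \ (u\in U\setminus U_0). \tag{2}$$

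Suppose equilibrium inputs exist. Averaging gives one, $\bar u=(I-A)\bar x$, with positive weight on every element of $U_0$. We subtract $\bar x$ from the state and $\bar u$ from the inputs. Then $0$ lies in the relative interior of $\operatorname{conv}U_0$, and a mode that is free for $U$ or $U_0$ vanishes on that set.

Real and imaginary parts of the modes free for $U$ provide coordinates $Y_t\in\mathbb R^{q(U)}$ such that, under every policy,
$$Y_{t+1}=QY_t+\omega_t. \tag{3}$$
Here $Q$ is orthogonal and the $\omega_t$ are i.i.d. nondegenerate Gaussian vectors.

**Proposition 3.** *Suppose there are $R,c>0$ such that, from every state, some policy reaches $\{|x|\le R\}$ with probability at least $c$. Then the system is winning.*

*Proof.* From that ball, the next state lies in $B$ with probability bounded below. Apply Frid's theorem with a Gaussian measure. It gives a stationary policy that reaches $B$ with probability at least some $c'>0$ from Lebesgue-almost every state.

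The states $x_1,x_2,\dots$ almost surely avoid the exceptional null set. So for $t\ge k\ge1$, the conditional probability at time $t$ of a visit at or after time $k$ is at least $c'$. By Lévy's zero–one law, such a visit occurs almost surely, for every $k$. ∎

**A solution outline.** Section 4 proves the losing cases that need no analysis of the policy. Section 5 constructs controllers for $\delta\le1$. Section 6 treats both sides of the threshold at $\delta=2$. Propositions 4, 6, 9, 13 and 14 together give Theorem 1.

## 4 Warm-up: Elementary Obstructions

**Proposition 4.** *The system is losing if $\rho(A)>1$, if there is no equilibrium input, or if $\delta\ge3$.*

*Proof.* Let $\zeta\ne0$ satisfy $\zeta A=\lambda\zeta$ with $|\lambda|>1$. Then $\lambda^{-t}\zeta x_t$ converges almost surely. For each $t$, its limit multiplied by $\lambda^t$ equals
$$\zeta x_t+\sum_{r\ge0}\lambda^{-r-1}\zeta(u_{t+r}+w_{t+r}).$$
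The inputs contribute a bounded amount, and the noise contributes a nonconstant Gaussian variable with a fixed law. So the limit is nonzero with conditional probability at least $c$ at every time. By Lévy's law it is nonzero almost surely, and $|x_t|\to\infty$.

If there is no equilibrium input, then $\varphi>0$ on $U$. The law of large numbers gives $\varphi x_t\to\infty$.

If $q(U)\ge3$, then $Y_t$ has covariance at least $ctI$. Thus $\Pr(x_t\in B)\le Ct^{-3/2}$, and the Borel–Cantelli lemma applies.

Finally, let $\zeta=\chi(A-\lambda I)$ be a mode free for $U$, with $\zeta$ and $\chi$ real if $\lambda$ is real. Let $x^\circ$ be the trajectory with the same noise and zero input. Then $\zeta x_t=\zeta x_t^\circ$ and $\chi x_t=\chi x_t^\circ+O(t)$. Put
$$P_t=\operatorname{Re}(\lambda^{-t}\zeta x^\circ_t),\qquad Z_t=\operatorname{Re}(\lambda^{1-t}\chi x^\circ_t).$$
The increments of $P$ are independent Gaussians with variances in $[c,C]$, and $Z_{t+1}=Z_t+P_t+\operatorname{Re}(\lambda^{-t}\chi w_t)$. Since $\min_a\sum_{r<t}(r-a)^2\ge ct^3$, the conditional variance of $Z_t$ given $P_t$ is at least $ct^3$ for large $t$.

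Almost surely, for large $n$, all noise sums within $[n^2,(n+1)^2]$ are at most $n^{2/3}$ in modulus. A visit to $B$ in this interval then forces $|P_{n^2}|\le Cn^{2/3}$ and $|Z_{n^2}|\le Cn^2$. This has probability at most $Cn^{-1/3}n^{-1}$, which is summable. ∎

From now on, $\rho(A)\le1$ and an equilibrium input exists.

## 5 Controller Synthesis

Write $\mathbb R^d=V_c\oplus V_s$ for the invariant splitting into eigenvalues of modulus one and of modulus less than one.

### 5.1 Steering over long blocks

Let $V\subseteq V_c$ be an invariant subspace with an invariant complement. When working in $V$, we identify inputs and noise with their components in $V$.

Choose a complex Jordan basis with $A\mathbf e_{i,k}=\lambda_i\mathbf e_{i,k}+\mathbf e_{i,k+1}$ for $k\ge1$, where vectors beyond the end of a chain are zero. Define
$$\|x\|_n=\max_{i,k}\,n^{1-k}|x_{i,k}|.$$
This norm is nonincreasing in $n$. It satisfies $\|x\|_n\le C\|x\|_{2n}$, and $\|A^tx\|_n\le C\|x\|_n$ for $|t|\le2n$.

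**Lemma 5.** *Let $S\subseteq U$, and suppose no left eigenvector of $A|_V$ vanishes on $S$. The following hold for all large $n$.*

1. *Every $\xi\in V$ equals $\sum_{t<n}A^tv_t$ with $v_t\in\operatorname{span}S$ and $|v_t|\le C\|\xi\|_n/n$.*
2. *If $v_t\in\operatorname{conv}S$, there are $u_t\in S$ with $\|\sum_{t<n}A^t(v_t-u_t)\|_n\le C$.*
3. *The noise sum $G=\sum_{t<n}A^tw_t$ satisfies $\Pr(\|G\|_n>K\sqrt n)\le Ce^{-cK^2}$. If $\|\xi\|_n\le K\sqrt n$, then $\Pr(\|G-\xi\|_n\le\sqrt n)\ge c_K$, where $c_K>0$ does not depend on $n$ or $\xi$.*

The proof is a Gramian estimate and is given in the appendix. We refer to part 2 as *rounding*.

### 5.2 Defect zero

**Proposition 6.** *If $\delta=0$, the system is winning.*

*Proof.* We use Lemma 5 with $V=V_c$ and $S=U$. Let $b$ be the barycenter of $U$. Since $0\in\operatorname{conv}U$, we have $\eta b+v\in\operatorname{conv}U$ whenever $\eta\in[0,1]$, $v\in\operatorname{span}U$ and $|v|\le c\eta$.

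Consider consecutive blocks $j=J,J-1,\dots,j_0$ of lengths $n_j=2^j$, and put
$$K_j=K+\min(J-j,\ j-j_0),\qquad \eta_j=C_1K_j/\sqrt{n_j}.$$
The *reference* is the noise-free trajectory that uses input $\eta_jb$ in block $j$ and ends at $0$. Its initial point $a$ satisfies
$$\|a\|_{n_J}\le C\sum_j\eta_jn_j\le CC_1K\sqrt{n_J}.$$

Suppose block $j$ starts with a deviation $\xi$ from the reference such that $\|\xi\|_{n_j}\le K_j\sqrt{n_j}$. If $C_1$ is large, corrections of size at most $c\eta_j$ cancel $A^{n_j}\xi$. We apply the corrected inputs after rounding. The new deviation is the noise of the block plus a term of norm $O(1)$. It meets the bound for the next block, or the same bound if $j=j_0$, except with probability $Ce^{-cK_j^2}$.

Fix $K$ so that these probabilities sum to at most $\frac12$. Then fix $j_0$ so that Lemma 5 applies and every $\eta_j\le1$. Neither choice depends on $J$.

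Given $x_0$, take $J$ large. Before the blocks, apply the rounded zero input for $n_J$ steps. By Lemma 5(3), the state is then within $\sqrt{n_J}$ of $a$ in the norm $\|\cdot\|_{n_J}$, with probability bounded below independently of $x_0$. So the final $V_c$-component lies in a fixed ball with probability at least some fixed $c'>0$.

The final time is deterministic. For large $J$, the $V_s$-component at that time is a bounded term plus a Gaussian vector of bounded covariance. It lies in a fixed ball except with probability $c'/2$. Now apply Proposition 3. ∎

### 5.3 Regulating the reversible part

**Lemma 7.** *If $\delta_0<\infty$, there is an invariant splitting $V_c=V_0\oplus V_1$ with the following properties. Inputs in $U_0$ have no component in $V_1$. No left eigenvector of $A|_{V_0}$ vanishes on $U_0$. The map $A|_{V_1}$ is diagonalizable over $\mathbb C$, and its left eigenvectors are the modes free for $U_0$. In particular, $\dim V_1=\delta_0$.*

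The proof is in the appendix. We give $V_1$ an inner product for which $A|_{V_1}$ is orthogonal.

When $\delta_0<\infty$, our controllers run the following *regulator*. Its parameters are a constant $n_1$, chosen in Proposition 9, a large constant $m_0$, and a small constant $c_1$.

At the start of a block, let $\xi$ be the $V_0$-component. The block length is the least power of two $m\ge m_0$ with $\|\xi\|_m\le c_1m$. The first $n_1$ steps are *spare*: any input may be used there, and the default is a fixed element of $U_0$. In the other steps, inputs from $U_0$ cancel $A^m\xi$ up to rounding. Lemma 5 allows this because $0$ is in the relative interior of $\operatorname{conv}U_0$.

After the block, the $V_0$-component is the noise of the block plus a term of $\|\cdot\|_m$-norm $O(1)$. By Lemma 5(3), for every power of two $k\ge\max(m/2,m_0)$,
$$\Pr(\text{the next block is longer than }k)\le Ce^{-ck}. \tag{4}$$
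Inputs affect $V_1$ only in the spare steps.

### 5.4 Cycles

The remaining proofs cut time into *cycles*, each with a large parameter $\ell$. Within a cycle, time is counted from its start. Asymptotic notation refers to $\ell\to\infty$ and is uniform in the history.

We call the noise *regular* if the following hold up to the horizon $H=\exp(\ell^3)$.

* **(R1)** $|w_t|\le\ell^2$, and $|\sum_{t\le r<t'}\lambda^{-r}\zeta w_r|\le\ell^2\sqrt{t'-t}$, for all $t<t'$ and all unit modes $\zeta$ with eigenvalue $\lambda$.
* **(R2)** If $\delta=2$: for no integer $\gamma\in[0,2\ell^2]$ does $|Y|\le e^\gamma$ hold for $\ell^4e^{2\gamma}$ consecutive steps.
* **(R3)** If the regulator is running: a block of length $m$ is followed by one of length at most $\max(m/2,\ell^4)$.

For fixed times and fixed $\gamma$, each requirement fails with probability at most $Ce^{-c\ell^4}$. For (R1) this is the Gaussian tail bound, and for (R3) it is (4). For (R2), iterate the bound $\Pr(|Y_{t+k}|\le e^\gamma\mid Y_t)\le Ce^{2\gamma}/k$. By a union bound, the noise is irregular with probability at most $e^{-\ell^3}$. A cycle *fails* as soon as an irregularity occurs. For regular noise, all cycles below end before $H$.

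For a controller that runs the regulator, we say that a block starts *at level $\ell$* if its length is at most $\ell^{10}$ and the components in $V_1$ and $V_s$ have norm at most $e^\ell$. A bound on the level is a bound on the state.

Such a controller finishes each cycle by waiting $\lceil\ell^{11}\rceil$ steps and then waiting for the next block. For regular noise, that block has length at most $\ell^4$, and the $V_s$-component is $O(\ell^2)$. The norm of the $V_1$-component changes by $\ell^{O(1)}$ during the wait. **So to end at a level $\ell'\ge\sqrt\ell$, it suffices to make the $V_1$-component $o(e^{\ell'})$.**

The next lemma is a drift criterion in the style of Lamperti [9].

**Lemma 8.** *Let $\delta_0<\infty$ and write $s=\log\ell$. Suppose that from every large level $\ell$ there is a cycle that either fails or ends at level $\ell e^\Delta$. Set $\Delta=0$ on failure, and suppose*
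$$|\Delta|\le2\sqrt s,\qquad \mathbb E\Delta\le s^{-2},\qquad \mathbb E\Delta^2\ge c,\qquad \Pr(\text{failure})\le s^{-4}.$$
*Then the system is winning.*

*Proof.* For both $f(s)=\sqrt s$ and $f(s)=-1/s$, Taylor's formula gives
$$\mathbb Ef(s+\Delta)\le f(s)-cs^{-3}$$
when $s$ exceeds a large constant $s_*$. Every initial state is at some level. Run cycles until one fails or $s\le s_*$, and let $s_1,s_2,\dots$ be their starting values.

With $f(s)=\sqrt s$, the supermartingale convergence theorem shows that $(s_k)$ is bounded and $\sum s_k^{-3}<\infty$, almost surely. Hence only finitely many cycles are run.

With $f(s)=-1/s$ we get $c\,\mathbb E\sum s_k^{-3}\le2/s_*$, since the final value of $s$ is at least $s_*/2$. So the probability of a failure is at most $\mathbb E\sum s_k^{-4}\le2/(cs_*^2)\le\frac12$. Proposition 3 applies. ∎

### 5.5 Defect one

**Proposition 9.** *If $\delta=1$ and $\delta_0<\infty$, the system is winning.*

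*Proof.* Let $V_2\subset V_1$ be the kernel of the mode free for $U$, which can be taken real. The $V_1$-components of all inputs lie in $V_2$, and Lemma 5 applies to $V_2$ with $S=U$. Let $\bar b$ be the projection of the barycenter $b$ onto the fixed space of $A|_{V_2}$. Then $\sum_{t<n}A^tb=n\bar b+O(1)$ in $V_2$.

Consequently there is $\theta>0$ such that, for all large $n_1$, the spare steps of a block can produce any displacement $n_1(\bar b+v)$ with $v\in V_2$ and $|v|\le3\theta$, up to a bounded rounding error. This set of displacements is $A$-invariant. Fix $n_1$ so that the rounding error is at most $\theta n_1$.

Multiply the $V_1$-component at time $t$ by $A^{-t}$, and write the result as $(X_t,\tilde Y_t)\in V_2\oplus V_2^\perp$. Under default inputs, this process has independent Gaussian increments. Its covariance at time $t$ is $t\bar\Sigma+O(1)$ for a positive definite $\bar\Sigma$. Let $T=\lceil e^{2\ell}\rceil$.

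Rescale time by $T$ and space by $\sqrt T$. The starting point then lies in the unit ball, and the increments converge in law to those of a nondegenerate Brownian motion. Hence, with probability at least $c$, we have $\tilde Y_T>0>\tilde Y_{2T}$ and $|X_t+\sqrt T\,\bar b|<\theta\sqrt T$ throughout $[T,2T]$. For regular noise, there is then a time in $[T,2T]$ with
$$|\tilde Y_t|\le\ell^3\qquad\text{and}\qquad |X_t+\sqrt T\,\bar b|\le\theta\sqrt T.$$

At the first such time, put $k=\lfloor\sqrt T/n_1\rfloor$ and write $-X_t=kn_1(\bar b+v)$, where $|v|\le2\theta$. In each of the next $k$ blocks, aim at the displacement $n_1(\bar b+v)$ minus the previous rounding error. This cancels $X_t$ up to $O(1)$ within $\ell^{O(1)}e^\ell$ steps. Meanwhile the noise contributes at most $\ell^{O(1)}e^{\ell/2}$. The cycle ends with $\Delta=\log\frac23$.

If there is no such time, stop at $2T$. The $V_1$-component is at most $\ell^{O(1)}e^\ell$, so we may take $\Delta=s^{-3}$. Lemma 8 applies. ∎

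## 6 The Threshold at Defect Two

In this section $\delta=2$, so $Y$ is a planar process. Put $F_t=\varphi x_t$. By (2), the controller can only raise $F$, and only at bounded speed. A negative value of $F$ therefore acts as a reserve.

The proofs follow this picture. While $\log|Y|$ is near $\gamma$, about $e^{2\gamma}$ steps pass. In that time the noise moves $F$ by about $e^\gamma$, and the controller can move it by $e^{2\gamma}$. A reserve $e^z$ is thus both safe from the noise and small enough to spend when $\gamma<z<2\gamma$.

Waiting until $\log|Y|$ falls to half its running maximum raises the iterated logarithm of the scale by $\frac12$ on average. If a usable reserve is then available, following $Y$ downwards lowers it by $1$ on average. These two numbers are instances of the drawdown formula for Brownian motion [10]. We derive the discrete estimates that we need.

### 6.1 The planar process

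Conditions (R1) and (R2) give the following rule, for regular noise and $0\le\gamma\le\ell^2$.

> **(∗)** A period during which $\log|Y|\le\gamma+O(1)$ lasts at most $\ell^{O(1)}e^{2\gamma}$ steps. In that period the noise contributes at most $\ell^{O(1)}e^\gamma$ to each unit mode.

**Lemma 10.**

1. *There is a function $y(Y)=\log(1+|Y|)+O(1)$ such that $y(Y_t)$ is a submartingale, and a martingale until $Y$ enters the unit disc.*
2. *Let $\ell^{1/3}\le\alpha<\beta\le\ell^2$ and $\log|Y_0|=\gamma\in[\alpha,\beta]$. Observe $Y$ every $n\le\ell^{11}$ steps. Then $\log|Y|\ge\beta$ is observed before $\log|Y|\le\alpha$ with probability $(\gamma-\alpha+O(1))/(\beta-\alpha)$.*

*Proof.* Let $p_t(Y)=\Pr(|Y_t|\le1\mid Y_0=Y)$. Summing geometric series shows that $Y_t$ has covariance $t\bar\Sigma+O(1)$, with $\bar\Sigma$ positive definite. So there is $c_0>0$ such that, for $t\ge1$,
$$p_t(0)=\frac{c_0}t+O(t^{-2}),\qquad |p_t(0)-p_t(Y)|\le\frac{C(1+|Y|^2)}{t^2},\qquad p_t(Y)\le\frac Cte^{-c|Y|^2/t}.$$
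Define $y(Y)=\frac1{2c_0}\sum_{t\ge0}(p_t(0)-p_t(Y))$. Splitting the sum at $t=1+|Y|^2$ gives the stated growth. The expected one-step increment telescopes to $p_0(Y)/(2c_0)$. This proves part 1.

For part 2, stop at the decisive observation, on entering the unit disc, or at $H$. For regular noise the first alternative occurs, and $y$ is then $\alpha+O(1)$ or $\beta+O(1)$. The maximum of $|y(Y_t)|$ up to $H$ has $L^2$ norm $O(\ell^3)$. By Cauchy–Schwarz, irregular noise contributes at most $e^{-\ell^2}$ to the expectation. Optional stopping gives the formula. ∎

**The ascent.** Let $s=\log\ell$, let $\eta\ge s^{-3}$ be small, and let $n=\lceil\ell^{10}\rceil$. Start with $\log|Y|=\ell+O(1)$ and observe $Y$ every $n$ steps. Put $\ell_i=\ell e^{i\eta}$.

In stage $i=0,1,\dots$, wait until $\log|Y|\ge\ell_{i+1}$ or $\log|Y|\le\ell_i/2$ is observed. In the first case go to stage $i+1$, and in the second case stop. The ascent is *cut off* on reaching stage $\lceil\sqrt s/\eta\rceil$. Let $I$ be the last stage reached, let $M=\ell_I$, and let $\sigma$ be the duration.

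**Lemma 11.** *The ascent is cut off with probability at most $e^{-\sqrt s}$. Moreover, for $0<a\le\frac12$,*
$$\mathbb E[\eta I]\le\tfrac12+O(\eta),\qquad \mathbb E\,e^{-a\eta I}\le\tfrac2{2+a}+O(\eta),\qquad \Pr(I<5)=O(\eta),\qquad \Pr(\eta I>1)\le\tfrac14.$$
*If the noise is regular and the ascent is not cut off, then $\sigma\ge\ell^{-O(1)}e^{2M}$.*

*Proof.* As long as the noise has been regular, Lemma 10 shows that stage $i$ is passed with conditional probability
$$\frac{\ell_i/2+O(1)}{\ell_i(e^\eta-1/2)}=1-2\eta+O(\eta^2).$$
The probabilistic bounds follow by comparison with geometric variables. In the last stage $Y$ travels a distance of at least $ce^M$, so (R1) gives the bound on $\sigma$. ∎

Call a mode $\zeta$ *detached* if $\zeta\Sigma\psi^*=0$ for every mode $\psi$ that is free for $U$ and has the same eigenvalue. A mode that is not free for $U$ can be made detached by subtracting such a $\psi$. This does not change its values on $U$. When $U_0\ne U$, we take $\varphi$ to be detached.

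**Lemma 12.** *Count time from the start of the ascent. Let $N_t=\sum_{r<t}\nu_r$, where the entries of $\nu_r$ are $\operatorname{Re}(\lambda^{-r-1}\zeta w_r)$ for one or two detached modes $\zeta$. Suppose $\nu_r$ has covariance at least $cI$. At multiples of $n$, there is an adapted decomposition $N=N'+N''$ such that:*

1. *$N'$ is independent of all observations of $Y$. It has independent centered Gaussian increments, with covariances between $cnI$ and $CnI$.*
2. *$|N''_t|\le\sqrt t/\ell$ for all $t\le H$, except with probability at most $e^{-\ell^3}$.*

*Proof.* The observations are determined by $Y_0$ and by the sums of $\lambda'^{-r}\psi w_r$ over the intervals between observations, where $\psi$ is free for $U$ with eigenvalue $\lambda'$. Over one interval, the covariance of such a sum with $\sum\lambda^{-r}\zeta w_r$ is $\zeta\Sigma\psi^*\sum(\lambda'/\lambda)^r$. This is zero if $\lambda'=\lambda$, and $O(1)$ otherwise. The free modes are closed under conjugation, so all real cross-covariances are $O(1)$.

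In each interval, regress the increment of $N$ on the noise accumulated by $Y$, whose covariance is of order $n$. Let $N''$ sum the fitted values and let $N'$ sum the residuals. Each fitted value has covariance $O(1/n)$, which gives part 1. It follows that $N_t''$ has covariance $O(t/n^2)$. Gaussian tails and a union bound give part 2. ∎

We count the exception in part 2 as a further irregularity.

### 6.2 One irreversible direction can be afforded

**Proposition 13.** *If $\delta=2$ and $\delta_0\le3$, the system is winning.*

*Proof.* We construct cycles for Lemma 8.

If $\delta_0=2$, then $Y$ determines the $V_1$-component. Wait until $\log|Y|\le\ell/2$, and fail if $\log|Y|\ge\ell^2$ occurs first. By Lemma 10, failure has probability $O(1/\ell)$. Otherwise take $\Delta=\log\frac23$.

Now let $\delta_0=3$, so that $(Y,F)$ are coordinates on $V_1$. To *push* means to use a fixed input outside $U_0$ in the spare steps. For regular noise, pushing raises $F$ by an amount $D\ge1$ within $\ell^{O(1)}D$ steps, with overshoot $\ell^{O(1)}$. Meanwhile $|Y|$ changes by at most $\ell^{O(1)}\sqrt D$.

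*Ascent.* Take $\eta=s^{-3}$. Using default inputs, wait until $\log|Y|\ge\ell$. By (∗), we then have $|F|\le\ell^{O(1)}e^\ell$. Run the ascent, and fail if it is cut off. At its end,
$$\log|Y|\le M/2,\qquad |F|\le\ell^{O(1)}\exp(Me^\eta).$$

Call the ascent *favorable* if it ends with $F\le-\exp(Me^{-\eta})$. Apply Lemma 12 to $\varphi$. Given the observations, $N'_\sigma\le-2\sqrt\sigma/\ell$ has probability $\frac12-O(1/\ell)$. If this happens, $I\ge1$, and the noise is regular, then the bound on $\sigma$ in Lemma 11 makes the ascent favorable. Hence
$$\Pr(\text{favorable})\ge\tfrac12-O(\eta).$$
If the ascent is not favorable, set $J=0$ and end the cycle.

*Descent.* Otherwise define
$$\gamma_j=\tfrac12Me^{(2-j)\eta},\qquad z_j=2\gamma_je^{-3\eta}=Me^{-(j+1)\eta}.$$
Push until $F\ge-e^{z_0}$. This establishes, for $j=0$, the invariant
$$\log|Y|\le\gamma_j+O(1),\qquad F=-(1+o(1))e^{z_j}. \tag{5}$$

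In stage $j$, wait until $\log|Y|\le\gamma_{j+1}$ or $\log|Y|\ge z_je^{-\eta}$. By (∗), $F$ changes by $o(e^{z_j})$ during the wait. In the second case, end the cycle.

In the first case, push until $F\ge-e^{z_{j+1}}$ and go to stage $j+1$. The push changes $|Y|$ by at most $\ell^{O(1)}e^{z_j/2}$. Since $z_j/2=\gamma_{j+1}e^{-2\eta}$, this is $o(e^{\gamma_{j+1}})$, and (5) holds for $j+1$.

We also end the cycle on reaching stage $\lceil\sqrt s/\eta\rceil$. Let $J$ be the last stage reached. By Lemma 10, the second case occurs in stage $j$ with conditional probability at most
$$\frac{\gamma_j-\gamma_{j+1}+O(1)}{z_je^{-\eta}-\gamma_{j+1}}=\eta+O(\eta^2).$$
Given a favorable ascent, $\eta J$ therefore has mean at least $1-O(\eta)$, and it exceeds $2$ with probability at least $c$.

*Drift.* After a descent, the $V_1$-component is $O(e^{z_J})$. With or without a descent, it is $o(\exp(Me^{(2-J)\eta}))$. So we may take $\Delta=\eta(I+2-J)$, and $|\Delta|\le2\sqrt s$. Failure has probability $O(e^{-\sqrt s})$, and its effect on the means above is $o(\eta)$. Thus
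$$\mathbb E\Delta\le\tfrac12-\tfrac12\cdot1+O(\eta)\le s^{-2}.$$
Finally, with probability at least $\frac14-o(1)$, the ascent is favorable and $\eta I\le1$. Then $\Delta\le-\frac12$ with conditional probability at least $c$, so $\mathbb E\Delta^2\ge c$. Lemma 8 applies. ∎

### 6.3 Two irreversible directions cannot

**Proposition 14.** *If $\delta=2$ and $4\le\delta_0\le\infty$, the system is losing.*

*Proof.* Fix an arbitrary policy. The regulator plays no role here. Since $U_0\neq U$, the mode $\varphi$ is free for $U_0$ but not for $U$. Write
$$F_t=F_0+N_t+L_t,\qquad N_t=\sum_{r<t}\varphi w_r,\qquad L_t=\sum_{r<t}\varphi u_r .$$
By (2), $L$ is nondecreasing. We select a further coordinate $Z$ in one of two ways.

*Case A: $q(U_0)\ge4$.* Choose a detached mode $\zeta$ that is free for $U_0$ and lies outside the span of $\varphi$ and the modes free for $U$. Take it real if its eigenvalue $\lambda$ is real. Put $Z_t=\operatorname{Re}(\lambda^{-t}\zeta x_t)$, and let $N^Z_t$ be its noise sum. The increments of $(N,N^Z)$ are uniformly nondegenerate. By (2), there is $K\ge1$ with $|\zeta u|\le K\varphi u$ on $U$. Hence
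$$|Z_t-Z_0-N^Z_t|\le KL_t. \tag{6}$$

*Case B: $q(U_0)=3$.* Then some mode free for $U_0$ is integrated. It is not free for $U$, because $\delta<\infty$. After scaling and taking real parts, it has the form $\varphi+\psi=\chi(A-I)$, where $\psi A=\psi$ and $\psi$ vanishes on $U$. Put $Z_t=\chi x_t$ and $K=1$. Then
$$Z_{t+1}=Z_t+F_t+\psi x_t+\chi(u_t+w_t), \tag{7}$$
and $\psi x_t$ is a linear function of $Y_t$.

Let $\eta$ be a small constant, fixed in Step 3. Call a state *depleted at height $\ell$* if
$$\log|Y|=\ell\qquad\text{and}\qquad F\ge-\exp(\ell e^{4\eta}).$$
We define a cycle that starts in such a state. Unless it fails, it avoids $B$ and ends in a depleted state, at some height $\ell'$. All pathwise statements below are for regular noise.

First run the ascent, during which $|Y|$ is too large for a visit to $B$. If it is cut off, then (∗) shows that the state is depleted, and the cycle ends with $\ell'\ge M$. Otherwise $\log|Y_\sigma|=M/2+o(1)$ and $F_\sigma\ge-\exp(Me^{5\eta})$.

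**Step 1: the noise blocks the controller with probability more than one half.** Suppose $I\ge5$. Let $\tau$ be the first time after $\sigma$ with $\log|Y|\ge Me^{-\eta}$. By (∗) and Lemma 11, the ratio $(\tau-\sigma)/\sigma$ is smaller than every fixed power of $1/\ell$. Also $F_0\ge-o(\sqrt\sigma)$.

Suppose $x_t\in B$ for some $t\in[\sigma,\tau]$. Then $F_t$ and $Z_t$ are bounded. Since $L$ is nondecreasing,
$$-o(\sqrt\sigma)\le F_0+L_r\le-N_\sigma+o(\sqrt\sigma)\qquad(r\le t). \tag{8}$$
In Case A, (6) and (8) give
$$|Z_0+N^Z_\sigma|\le-KN_\sigma+o(\sqrt\sigma).$$
In Case B, sum (7) over $r<t$. The terms $\chi(u_r+w_r)$ and the terms with $r\ge\sigma$ contribute $o(\sigma^{3/2})$. With (8), this gives
$$\Big|Z_0+\sum_{r<\sigma}\psi x_r+\sum_{r<\sigma}N_r\Big|\le-\sigma N_\sigma+o(\sigma^{3/2}).$$
Replacing each $r$ in these sums by $n\lfloor r/n\rfloor$ changes them by at most $\ell^{O(1)}\sigma$.

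Apply Lemma 12 to $(N,N^Z)$ in Case A and to $N$ in Case B. Put $g_1=N'_\sigma/\sqrt\sigma$, and
$$g_2=\sigma^{-1/2}(N^Z)'_\sigma\ \ \text{(Case A)},\qquad g_2=\sigma^{-3/2}\sum_{r<\sigma}N'_{n\lfloor r/n\rfloor}\ \ \text{(Case B)}.$$
Fix $\varepsilon\in(0,1)$. For large $\ell$, a visit in $[\sigma,\tau]$ implies the event
$$E=\{\,|g_2+h|\le-Kg_1+\varepsilon\,\},$$
where $h$ depends only on $x_0$ and the observations up to $\sigma$. The event $E$ is known at time $\sigma$.

Given the observations, $(g_1,g_2)$ is centered Gaussian, with covariance between $cI$ and $CI$. In Case B this holds because, with $k=\sigma/n$, the variance of $\alpha g_1+\beta g_2$ is comparable to $k^{-1}\sum_{i<k}(\alpha+\beta i/k)^2$. Conditionally on the observations,
$$\Pr(E)\le\Pr(g_1\le\varepsilon)-\Pr\big(-1\le g_1\le0,\ |g_2+h|>K+1\big)\le\tfrac12+C\varepsilon-c,$$
uniformly in $h$. Choose $\varepsilon$ so that this bound is a constant $p<\frac12$. It does not depend on $\eta$.

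If $I\ge5$ and $E$ does not occur, end the cycle at $\tau$. Then $B$ has not been visited, $\ell'\ge Me^{-\eta}$, and $F_\tau\ge-\exp(Me^{2\eta})$ by (∗). So the state is depleted.

**Step 2: the gain from an unblocked descent is limited.** In the remaining cases, put
$$z_j=Me^{(5-j)\eta},\qquad \theta=\tfrac12-3\eta,\qquad y_t=y(Y_t).$$
For small $\eta$ we have $y_\sigma\ge\theta z_0$. Start a counter at $j=0$. At each time $t\ge\sigma$, apply the following rules in order, repeating as long as one applies.

1. If $z_j\le\sqrt\ell$, the cycle fails.
2. If $y_t\ge z_j$, the cycle ends.
3. If $y_t\ge\theta z_j$ and $F_t\ge-e^{z_{j+1}}$, increase $j$ by one.

Let $J$ be the final value of the counter.

The set $B$ is not visited while the cycle continues. Indeed, suppose the counter is $j$ after time $t$. Let $t'\le t$ be the last time with $y\ge\theta z_j$. This inequality held when the counter became $j$, so $t'$ exists and the counter was already $j$ after time $t'$. Rule 3 did not increase it, so $F_{t'}<-e^{z_{j+1}}$. By (∗),
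$$t-t'\le\ell^{O(1)}e^{2\theta z_j},$$
and each step changes $F$ by $O(\ell^2)$. Since $2\theta<e^{-\eta}$, we get $F_t<-\frac12e^{z_{j+1}}$, so $x_t\notin B$.

Suppose the cycle ends by rule 2. Then $\ell'\ge z_J-O(1)$. When the counter became $J$ we had $F\ge-e^{z_J}$, and (∗) gives $F\ge-\ell^{O(1)}e^{z_J}$ at the end. So the final state is depleted.

To bound $z_J$, we use functions of Azéma–Yor type [1]. For $0<a\le\frac12$, put
$$\Phi(y,z)=z^{-a}\Big(1+\kappa\Big(1-\frac yz\Big)\Big),\qquad \kappa=\frac a{\theta(1+a)-a}=\frac{2a}{1-a}+O(\eta).$$
Then
$$\partial_z\Phi=\kappa(1+a)z^{-a-1}\Big(\frac yz-\theta\Big),$$
so rule 3 never increases $\Phi(y_t,z_j)$. Also, $\Phi$ is affine and decreasing in $y$, and $y_t$ is a submartingale. Hence $\Phi(y_t,z_j)$ is a supermartingale, whatever the policy does.

Its initial value is at most $M^{-a}\big(\frac1{1-a}+O(\eta)\big)$. At the end we have $y\le z_Je^\eta+O(1)$, so its final value is at least $(1-O(\eta))z_J^{-a}$. Optional stopping gives
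$$\mathbb E\big[z_J^{-a};\ \text{regular noise}\ \big|\ \text{history up to }\sigma\big]\le M^{-a}\Big(\frac1{1-a}+O(\eta)\Big). \tag{9}$$
Here we have omitted a term due to irregular noise. As in Lemma 10, its expectation is at most $e^{-\ell^2}$.

Taking $a=\frac12$ in (9) and using Markov's inequality shows that the cycle fails with probability at most $C\ell^{-1/4}$.

**Step 3: iteration.** Combine Lemma 11, the conditional bound $\Pr(E)\le p$, and (9). This gives
$$\mathbb E\big[(\ell'/\ell)^{-a};\ \text{no failure}\big]\le\frac2{2+a}\Big(1-p+\frac p{1-a}\Big)+O(\eta)+o(1).$$
The main term is $1-(\frac12-p)a+O(a^2)$. Fix a small $a<\frac14$, then a small $\eta$, and then a large $\ell_*$. We can arrange that, for $\ell\ge\ell_*$, the right side is at most some $\vartheta<1$, and the failure probability is at most $(1-\vartheta)\ell^{-a}$.

Run cycles until one fails or the height drops below $\ell_*$. The quantity $(\ell_*/\ell)^a$, set to $1$ on failure, is a nonnegative supermartingale along the cycles. It is at least $1$ if the procedure ever stops, and $B$ is never visited otherwise. So from a depleted state at height $\ell$, the probability of ever visiting $B$ is at most $(\ell_*/\ell)^a$.

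Finally, fix any initial state and wait until $\log|Y|\ge\ell$. By (∗), the state is then depleted with probability $1-o(1)$. Hence $\square\lozenge B$ has probability at most $(\ell_*/\ell)^a+o(1)$. Let $\ell\to\infty$. ∎

This completes the proof of Theorem 1.

**Remark 1.** Propositions 4 and 14 use only properties of the inputs that pass to convex combinations. So the systems shown to be losing remain losing if all inputs in $\operatorname{conv}U$ are allowed.

## 7 Examples

Let $\mathbf e_1,\mathbf e_2,\dots$ be the unit vectors. Let $J_d$ be the chain of $d\ge2$ integrators, with $J_d\mathbf e_k=\mathbf e_k+\mathbf e_{k+1}$ and $\mathbf e_{d+1}=0$. The verdicts below hold for every positive definite $\Sigma$ and every bounded target of positive volume.

| | $A$ | $U$ | $(\delta,\delta_0)$ | Verdict |
|---|---|---|---|---|
| 1 | $I_d$ | $\{0\}$ | $(d,d)$ | winning if and only if $d\le2$ |
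| 2 | $I_3$ | $\{0,\mathbf e_3\}$ | $(2,3)$ | winning |
| 3 | $I_4$ | $\{0,\mathbf e_3,\mathbf e_4\}$ | $(2,4)$ | losing |
| 4 | $I_4$ | $\{0,\mathbf e_3,\pm\mathbf e_4\}$ | $(2,3)$ | winning |
| 5 | $I_d$ | $\{0,\mathbf e_2,\dots,\mathbf e_d\}$ | $(1,d)$ | winning |
| 6 | $J_d$ | $\{0,\mathbf e_1\}$ | $(0,\infty)$ | winning |
| 7 | $J_2$ | $\{\pm\mathbf e_2\}$ | $(\infty,\infty)$ | losing |

### 7.1 Random walks with thrusters

Row 1 is Pólya's theorem for Gaussian steps, and rows 2 and 3 show the threshold. Rows 3 and 4 have the same controllable subspace, so controllability ranks alone cannot decide the problem. In row 3, deleting any one coordinate leaves a winning system. Yet no finite increase in the strength of the thrusters makes the whole system winning.

### 7.2 Chains of integrators

In row 6 the input can only increase the first coordinate. Without noise, a state whose first coordinate is large and positive could never reach the target. With noise, every state wins almost surely. The experiments in [12] likewise exhibit specifications that are met only because the disturbance is random.

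Row 7 has just one uncontrolled mode, and that mode alone is recurrent. But its integral grows like $t^{3/2}$, which bounded inputs cannot offset.

## 8 Future Work

The case $(\delta,\delta_0)=(1,\infty)$ remains open. A basic instance is the double integrator of row 6 together with one uncontrolled random walk. There the controller can postpone its arrival but cannot hasten it. We expect, but have not proved, that ranks alone do not determine the answer in this case.

It also remains to treat degenerate and non-Gaussian noise, and parity conditions over unbounded regions. Finally, our constructed policies use memory, and the stationary ones are obtained through Frid's theorem. An explicit state feedback for the critical case would be of interest.

## Appendix

We use standard facts about the Jordan form [6].

### A.1 Proof of Lemma 5

Let $\zeta$ be a nonzero real functional on $V$. Put $\hat\zeta_{i,k}=n^{k-1}\zeta\mathbf e_{i,k}$, and normalize so that $\max|\hat\zeta_{i,k}|=1$. Then $|\zeta\xi|\le d\|\xi\|_n$ for all $\xi\in V$.

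For $t<n$ and a unit vector $v$, the binomial formula for powers of a Jordan block gives
$$\zeta A^tv=\sum_\lambda\lambda^tP_{\lambda,v}(t/n)+O(1/n),\qquad P_{\lambda,v}(r)=\sum_{j\ge0}\frac{(r/\lambda)^j}{j!}\sum_{i:\lambda_i=\lambda}\hat\zeta_{i,j+1}v_{i,1}.$$
As a function of $v$, each inner sum is zero or a left eigenvector, and at least one is nonzero. By hypothesis, that one does not vanish on $S$.

Let $v$ range over an orthonormal basis of $\operatorname{span}S$. By summation by parts, cross terms between different eigenvalues average to $O(1/n)$. Hence
$$\frac1n\sum_{t<n}\sum_v|\zeta A^tv|^2=\sum_{\lambda,v}\int_0^1|P_{\lambda,v}(r)|^2\,dr+O(1/n)\ge c \tag{10}$$
for large $n$. The bound is uniform, because the sum of integrals is positive and continuous on the compact set of normalized arrays $\hat\zeta$.

The terms $|\zeta A^tv|$ are bounded, so (10) also holds without the squares, with another constant. Thus the convex set
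$$\Big\{\sum_{t<n}A^tv_t:\ v_t\in\operatorname{span}S,\ |v_t|\le1\Big\}$$
has support function at least $cn$ at every normalized $\zeta$. It therefore contains the $\|\cdot\|_n$-ball of radius $cn/d$. This proves part 1.

For part 2, apply the Shapley–Folkman lemma to the sets $A^tS$. Replace each of the at most $d$ exceptional terms by any element of its set. Each replacement has $\|\cdot\|_n$-norm $O(1)$.

For part 3, use (10) with $v$ ranging over an orthonormal basis of $V$, together with $\|A^tw\|_n\le C|w|$. These show that the covariance of $G/\sqrt n$ is bounded above and below, uniformly in $n$, relative to the norm $\|\cdot\|_n$. Both Gaussian estimates follow. ∎

### A.2 Proof of Lemma 7

Let $V_0$ be the smallest invariant subspace that contains the $V_c$-components of $U_0$. A left eigenvector of $A|_{V_0}$ that vanished on $U_0$ would vanish on all of $V_0$, which is impossible.

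Fix an eigenvalue $\lambda$ with $|\lambda|=1$. Let $W$ be its complex generalized eigenspace, let $R$ be the intersection of $W$ with the complexification of $V_0$, and let $D=(A-\lambda I)|_W$.

Let $\chi$ be a functional on $W$ that vanishes on $DR+D^2W$. Extend it by zero on the other generalized eigenspaces. If $\chi(A-\lambda I)$ were nonzero, it would be an integrated mode that is free for $U_0$. Since $\delta_0<\infty$, it is zero. Hence
$$DW\subseteq DR+D^2W.$$
Iterating this inclusion, and using that $D$ is nilpotent and $DR\subseteq R$, gives $DW=DR$. So $W=R+\ker D$.

Choose a complement of $R$ in $W$ that lies in $\ker D$. Make real choices for real eigenvalues and conjugate choices for conjugate eigenvalues. The sum of these complements is the complexification of a real invariant complement $V_1$ of $V_0$ in $V_c$, on which $A$ is diagonalizable over $\mathbb C$.

Finally, a mode is free for $U_0$ exactly when it vanishes on $V_0\oplus V_s$. Such modes correspond to the left eigenvectors of $A|_{V_1}$. ∎
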